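# Optimal Generalization Error Bounds of Gradient Descent for Deep ReLU Networks of Polylogarithmic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) can fit separable data with a deep ReLU network whose width is polylogarithmic in the sample size $n$. At such widths, however, the known test error bounds decay like $n^{-1/2}$ and grow exponentially with the depth. The known $n^{-1}$ bound needs width at least $n^3$. We prove that if the tangent features of a network with $L$ hidden layers separate the data with margin $\gamma$, then at every width $\tilde\Omega(L^{10}\gamma^{-8})$ the last iterate of GD has population loss $\tilde O(L/(\gamma^2n))$. This rate is optimal in $L$, $\gamma$ and $n$, up to logarithmic factors. We also show that the exponent $8$ in the width cannot be lowered. With one hidden layer of width $c\gamma^{-8}$, GD can have constant test error for $\Omega(\gamma^{-6})$ iterations, whereas $\tilde O(\gamma^{-2})$ iterations suffice once the width is larger by a polylogarithmic factor.

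## 1 Introduction

Neural networks that are large enough to memorize random labels often predict well when trained on real ones (Zhang et al., 2017). For deep ReLU networks, Allen-Zhu et al. (2019) and Zou et al. (2020) explained why GD fits the training set. Cao and Gu (2020) then proved that GD also generalizes when the data are separable by random ReLU features or by the conjugate kernel. To reach error $\epsilon$, they need width $\tilde\Omega(\epsilon^{-14})$ and $\tilde\Omega(\epsilon^{-4})$ examples.

Later work reduced both requirements under separability by the neural tangent features (Jacot et al., 2018). With one hidden layer, Ji and Telgarsky (2020) showed that width $\tilde\Omega(\gamma^{-8})$ suffices, and Lei et al. (2026) obtained the rate $\tilde O(1/(\gamma^2n))$ at this width.

For deep networks, the two improvements have only been obtained separately. Chen et al. (2021) reached polylogarithmic width, but there their bound for GD is of order $4^L\sqrt{m/n}$, where $m$ is the width. They asked whether an $\tilde O(n^{-1/2})$ bound holds regardless of the width. Li et al. (2025, Theorem 3 of the current arXiv version) proved the rate $\tilde O(L^6/(\gamma^2n))$, but for width $\tilde\Omega(n^3dL^{16}\gamma^{-8})$, where $d$ is the input dimension. They left the case of polylogarithmic width open. This leads to the following question:

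> *How many examples and how many neurons does GD need to learn a deep ReLU network from separable data?*

### 1.1 Main Results and Contributions

**Theorem 1.1** (Informal version of Corollary 4.7 and Theorems 4.13, 4.14). *Suppose that the tangent features separate the data with margin $\gamma$, and that the width is $\tilde\Omega(L^{10}\gamma^{-8})$. Then $\tilde O(L\gamma^{-2}\epsilon^{-1})$ examples and iterations suffice for GD to reach population error $\epsilon$ with high probability. Up to logarithmic factors, no algorithm can use fewer examples. The statement becomes false if the exponent $8$ is lowered.*

The table compares guarantees for GD on deep ReLU networks, omitting logarithmic factors.

| | Margin | Width $m$ | Examples $n$ |
|---|---|---|---|
| Cao and Gu (2020) | conjugate kernel | $L^{24}\gamma^{-8}\epsilon^{-14}$ | $L^4\gamma^{-2}\epsilon^{-4}$ |
| Chen et al. (2021) | tangent | $L^{22}\gamma^{-8}$ | $16^LL^4m\gamma^{-2}\epsilon^{-2}$ |
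| Li et al. (2025) | tangent | $n^3dL^{16}\gamma^{-8}$ | $L^6\gamma^{-2}\epsilon^{-1}$ |
| This paper | either | $L^{10}\gamma^{-8}$ | $L\gamma^{-2}\epsilon^{-1}$ |

**Contributions.**

- We prove a fast generalization bound that holds uniformly near initialization and has no additive linearization term. A sharper perturbation estimate also lowers the width needed for optimization from the $L^{16}\gamma^{-8}$ of Li et al. (2025) to $L^{10}\gamma^{-8}$.
- We apply the bound under both data assumptions of Cao and Gu (2020). For random ReLU features, this also removes their exponential dependence on the depth.
- We prove lower bounds on the sample size and on the width. To our knowledge, they are the first to show that the exponent $8$ is necessary under a tangent margin.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the standard basis vectors. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. In inner products and Frobenius norms, a collection of matrices is treated as one vector. For $z\in\mathbb R^m$, $\|z\|_{(s)}$ is the Euclidean norm of the $s$ entries of largest magnitude, so $\|z\|\le\sqrt{m/s}\,\|z\|_{(s)}$.

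The letters $C,c$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $n,L,1/\gamma,1/\epsilon,1/\delta$. Throughout, $n\ge3$ and $0<\delta<1/2$.

## 2 Additional Related Work

**Other models and algorithms.** Taheri et al. (2025) obtained the rate $e^{O(L)}/(\gamma^2n)$ for smooth activations. Chen et al. (2021) obtained $\tilde O(L^2/(\gamma^2n))$ for one-pass SGD, where each step uses a fresh example. Zhou et al. (2026) proved minimax rates for regression at width polynomial in $n$. Tikhomirov (2026) treated leaky ReLU networks of logarithmic width on Gaussian mixtures.

**Width of shallow networks.** Ji and Telgarsky (2020) use a stronger notion of margin, in which the separator is bounded at every neuron. Under it, Munteanu et al. (2022) reached width $\tilde O(\gamma^{-2})$ by changing the initialization; see also Telgarsky (2022). The lower bounds $\Omega(\gamma^{-1/2})$ of Ji and Telgarsky and $\tilde\Omega(\gamma^{-1})$ of Munteanu et al. concern the existence of a separator at finite width. In our lower bounds, a separator exists at the given width.

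**Techniques we build on.** Treating changes of activation as sparse perturbations is due to Allen-Zhu et al. (2019) and Zou et al. (2020). Our optimization proof follows the comparator argument of Ji and Telgarsky (2020). Chen et al. (2021) observed that a constant linearization error suffices in that argument. We show that it also suffices for generalization. For this we combine the bound of Srebro et al. (2010) with the multiplicative stability of the logistic loss, which Ji et al. (2021) used for shallow networks.

## 3 Problem Setup and Training Algorithm

We use the model of Cao and Gu (2020), with all hidden layers of the same even width $m$:
$$f_W(x)=v^\top\sigma(W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots)).$$
Here $\sigma(z)=\max\{z,0\}$, $W_1\in\mathbb R^{m\times d}$, and $W_l\in\mathbb R^{m\times m}$ for $l\ge2$. The vector $v\in\{\pm1\}^m$ is fixed, and its entries sum to zero.

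The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. With $\ell(z)=\log(1+e^{-z})$, let
$$L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if_W(x_i)),\qquad L_{\mathcal D}(W)=\mathbb E_{\mathcal D}\,\ell(yf_W(x)).$$
The population error $\mathbb P_{\mathcal D}[yf_W(x)\le0]$ is at most $L_{\mathcal D}(W)/\log2$.

### 3.1 Gradient Descent with Gaussian Initialization

> **Algorithm 1.** *Input:* sample $S$, step size $\eta$, number of iterations $K$.
> 1. Draw all entries of $W^{(0)}$ independently from $N(0,2/m)$.
> 2. For $k=0,\dots,K-1$, set $W^{(k+1)}=W^{(k)}-\eta\nabla L_S(W^{(k)})$.
> 3. Return $W^{(K)}$.

Gradients are computed by backpropagation with $\sigma'(0)=0$; see Appendix A. We abbreviate $f_k=f_{W^{(k)}}$, and write $h_l(x)$ for the output of layer $l$ at initialization, with $h_0(x)=x$.

## 4 Main Theory

The following assumption is in force throughout.

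**Assumption 4.1.** The inputs lie on the unit sphere $S^{d-1}$.

**Definition 4.2.** Let $\Theta(W)=\sqrt m\,(W-W^{(0)})$ and $\mathcal W_R=\{W:\|\Theta(W)\|_F\le R\}$. The *tangent features* are $\phi_W(x)=m^{-1/2}\nabla_Wf_W(x)$, and $\phi=\phi_{W^{(0)}}$.

**Definition 4.3.** A labeled set has *tangent margin* $\gamma$ if some $U$ with $\|U\|_F=1$ satisfies $y\langle\phi(x),U\rangle\ge\gamma$ for all its elements $(x,y)$.

This is the separability condition of Chen et al. (2021) and Li et al. (2025). The features have norm of order $\sqrt L$, so we consider $\gamma\le\sqrt L$.

### 4.1 Generalization and Optimization at Polylogarithmic Width

Both results below use the following condition, where $\overline C$ is a large absolute constant:
$$R\ge L^{-1/2},\qquad m\ge\overline C\max\{L^{10}R^8\log^3m,\ \log^2(n/\delta)\}.\tag{4.1}$$

**Theorem 4.4.** *Under (4.1), with probability at least $1-\delta$, every $W\in\mathcal W_R$ satisfies*
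$$L_{\mathcal D}(W)\le2L_S(W)+\frac{CLR^2\log^3(n/\delta)}{n}.$$

**Remark 4.5.** If each layer moves by at most $\tau$, the gap in Cao and Gu (2020) is of order $L\tau\sqrt{m/n}+L^4\tau^{4/3}\sqrt{m\log m}$. With $R=\tau\sqrt{Lm}$, our gap is the square of their first term, up to logarithms. Their second term does not appear. Our condition on $L^{10}R^8$ holds as soon as that term is below a small constant.

**Theorem 4.6.** *There are absolute constants $C_*,c_*$ with the following property. Let $0<\gamma\le\sqrt L$, $R=C_*\gamma^{-1}\log(nK/\delta)$ and $\eta\le c_*/(Lm)$, and assume (4.1). With probability at least $1-\delta$, if $S$ has tangent margin $\gamma$, then for all $k\in[K]$:*

*(i) $W^{(k)}\in\mathcal W_R$;*

*(ii) $L_S(W^{(k)})\le R^2/(\eta mk)$.*

Substituting Theorem 4.6 into Theorem 4.4 gives our main upper bound.

**Corollary 4.7.** *In the setting of Theorem 4.6, let $\eta=c_*/(Lm)$. With probability at least $1-2\delta$, if $S$ has tangent margin $\gamma$, then for all $k\in[K]$,*
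$$L_{\mathcal D}(W^{(k)})\le\frac{CL\log^2(nK/\delta)}{\gamma^2}\Big(\frac1k+\frac{\log^3(n/\delta)}n\Big).$$

**Remark 4.8.** The bound holds at every width above $\tilde O(L^{10}\gamma^{-8})$ and in every dimension. For networks with a fixed output layer, this answers the question of Chen et al. (2021). Li et al. (2025) phrased their question in terms of Rademacher complexity. We obtain the risk bound that motivates it without estimating the Rademacher complexity of the network class.

### 4.2 Generalization Error Bounds under Specific Data Distribution Assumptions

We now turn to the two assumptions of Cao and Gu (2020). Let $u\sim N(0,I_d)$, and define $\psi$ by $\psi(\langle x,x'\rangle)=2\,\mathbb E[\sigma(\langle u,x\rangle)\sigma(\langle u,x'\rangle)]$. By Cho and Saul (2009),
$$\psi(0)=1/\pi,\qquad\psi(1)=1,\qquad\psi'(t)=1/2+\arcsin(t)/\pi.$$
Let $\psi_l$ be the $l$-fold composition of $\psi$. The conjugate kernel is $\kappa^{(l)}(x,x')=\psi_l(\langle x,x'\rangle)$.

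**Assumption 4.9** (Random ReLU features). Some function $\chi$ with $\mathbb E\chi(u)^2\le1$ satisfies $y\,\mathbb E_u[\chi(u)\sigma(\langle u,x\rangle)]\ge\gamma$ almost surely under $\mathcal D$.

**Assumption 4.10** (Conjugate kernel). Some $f^*$ in the unit ball of the reproducing kernel Hilbert space of $\kappa^{(L-1)}$ satisfies $yf^*(x)\ge\gamma$ almost surely under $\mathcal D$.

Cao and Gu require $\|\chi\|_\infty\le1$ and use the kernel $2^{-l}\kappa^{(l)}$, so their function classes are contained in ours.

**Corollary 4.11.** *With $\eta=c_*/(Lm)$, Algorithm 1 has population error at most $\epsilon$ with probability at least $1-\delta$ in each of the following cases:*

*(i) Assumption 4.9 holds, $L\ge2$, $m=\tilde\Omega(L^{22}\gamma^{-8})$, and $n\ge K$ for a suitable $K=\tilde O(L^4\gamma^{-2}\epsilon^{-1})$.*

*(ii) Assumption 4.10 holds, $m=\tilde\Omega(L^{10}\gamma^{-8})$, and $n\ge K$ for a suitable $K=\tilde O(L\gamma^{-2}\epsilon^{-1})$.*

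**Remark 4.12.** In case (i), Cao and Gu need $m=\tilde\Omega(L^{24}2^{8L}\gamma^{-8}\epsilon^{-14})$ and $n=\tilde\Omega(L^44^L\gamma^{-2}\epsilon^{-4})$.

### 4.3 Lower Bounds on the Sample Size and the Width

The first result shows that the factor $L/\gamma^2$ in Corollary 4.7 is necessary.

**Theorem 4.13.** *There is an absolute constant $c$ with the following property. Fix $L,\gamma,d$ such that $N=\lfloor cL/\gamma^2\rfloor$ satisfies $2\le N\le d$. With probability tending to one as $m\to\infty$, every labeling of $e_1,\dots,e_N$ has tangent margin $\gamma$. Any algorithm that reaches error $\epsilon\le1/8$ with probability $0.99$, for every labeling of these points and every distribution on them, needs $\Omega(L\gamma^{-2}\epsilon^{-1})$ examples.*

For the width, we use three points in the plane:
$$z_0=(1,0),\qquad z_\pm=(\cos\theta,\pm\sin\theta).$$
The distribution $\mathcal D_\theta$ gives mass $1/5$ to $(z_0,-1)$ and mass $2/5$ to each of $(z_\pm,+1)$.

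**Theorem 4.14.** *Let $L=1$. There are absolute constants $c,c_1$ such that the following holds for all sufficiently large $m$ and $n$. Let $\gamma=cm^{-1/8}$ and $\mathcal D=\mathcal D_\theta$ with $\theta=c_1m^{-1/4}$. With probability at least $2/5$:*

*(i) the support of $\mathcal D$ has tangent margin $\gamma$;*

*(ii) for every $\eta\le1/m$ and every $k\le m^{3/4}=c^6\gamma^{-6}$, the iterate $W^{(k)}$ has population error at least $1/5$.*

At every fixed depth, a polynomially smaller width leaves no good network within the radius $\tilde O(1/\gamma)$ of Theorem 4.6.

**Theorem 4.15.** *Fix $L\ge1$ and $p\in(4,8)$. Let $\gamma=m^{-1/p}$ and $R=\gamma^{-1-(8-p)/4}/\log^2m$. For a suitable $\theta$, with probability tending to one as $m\to\infty$, the support of $\mathcal D_\theta$ has tangent margin $\gamma$, and $L_{\mathcal D_\theta}(W)\ge1/11$ for all $W\in\mathcal W_R$.*

**Remark 4.16.** Theorem 4.14 shows that the iteration bound fails below the width threshold. It does not say that GD never learns. For $L\ge2$ we prove only the obstruction in Theorem 4.15. All three lower bounds concern the tangent margin, and we do not claim that they hold under stronger separability assumptions.

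## 5 Proof of the Main Theory

The lemmas of this section, except the quoted Lemma 5.3, are proved in Appendix B.

### 5.1 Proof of Theorem 4.4

The first lemma controls the gradients when both the weights and the input are perturbed. The input perturbation is needed only for Theorem 4.15.

**Lemma 5.1.** *There is an absolute constant $c_0$ with the following property. Fix $x,u\in S^{d-1}$ and an integer $s\ge\sqrt m$ such that $\nu=\sqrt{s\log m/m}$ satisfies $L\nu\le c_0$. With probability at least $1-e^{-s/4}$, we have $\|\phi(x)\|_F\le C\sqrt L$, and all $W,t$ with*
$$\sum_{l=1}^L\|W_l-W_l^{(0)}\|_2+\nu|t|\le c_0(s/m)^{3/2}\tag{5.1}$$
*satisfy*

*(i) $\|\phi_W(x+tu)-\phi(x)\|_F\le CL^{3/2}\nu$;*

*(ii) $|\langle\nabla_xf_W(x+tu)-\nabla_xf_0(x),u\rangle|\le CL\nu^2\sqrt m$.*

Let $\Lambda=\log(n/\delta)$, $\omega=1/(10R)$ and $B=C_2\sqrt L$, where $C_2\geq1$ is a large absolute constant. Call $x$ *regular* if, for all $W\in\mathcal W_R$,
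$$|f_0(x)|\le C_2\sqrt\Lambda,\qquad\|\phi_W(x)\|_F\le B,\qquad\|\phi_W(x)-\phi(x)\|_F\le\omega.$$
The set of regular inputs depends on $W^{(0)}$ but not on $S$.

**Lemma 5.2.** *Under (4.1), each fixed $x$ is regular with probability at least $1-(\delta/n)^2$, and $\mathbb E\sup_{W\in\mathcal W_R}f_W(x)^2\le CLR^2$. If $x$ is regular and $W,W'\in\mathcal W_R$, then*
$$|f_{W'}(x)-f_W(x)-\langle\phi(x),\Theta(W')-\Theta(W)\rangle|\le\omega\|\Theta(W')-\Theta(W)\|_F.\tag{5.2}$$

**Lemma 5.3** (Srebro et al., 2010, Theorem 1). *Let $\mathcal H$ be a class of real functions, and let*
$$\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\xi_ih(x_i)\Big|,$$
*where the $\xi_i$ are independent random signs. Consider a nonnegative loss whose derivative in the prediction is $H$-Lipschitz and whose values on $\mathcal H$ are at most $b$. With probability at least $1-\delta$, the population and empirical risks of every $h\in\mathcal H$ satisfy*
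$$\mathcal L(h)\le\hat{\mathcal L}(h)+C\Big(\sqrt{\hat{\mathcal L}(h)\varepsilon_n}+\varepsilon_n\Big),\qquad\varepsilon_n=H\mathfrak R_n^2\log^3n+\frac{b\log(1/\delta)}n.$$

*Proof of Theorem 4.4.* Let $I(x)$ be the indicator that $x$ is regular. We first bound the contribution of the other inputs. Since $\ell(z)\le1+|z|$, Lemma 5.2 and the Cauchy–Schwarz inequality give
$$\mathbb E_{W^{(0)}}\mathbb E_{\mathcal D}\Big[(1-I(x))\sup_{W\in\mathcal W_R}\ell(yf_W(x))\Big]\le C\sqrt LR\,\delta/n.$$
By Markov's inequality and $LR^2\ge1$, the inner expectation is at most $CLR^2/n$ with probability at least $1-\delta/2$.

Now condition on $W^{(0)}$, and let $F_W(x)=f_0(x)+\langle\phi(x),\Theta(W)\rangle$. Apply Lemma 5.3 to the linear class
$$\{x\mapsto I(x)\langle\phi(x),\Theta\rangle:\|\Theta\|_F\le R\},$$
with label $(y,f_0(x),I(x))$ and loss $t\mapsto I(x)\ell(y(f_0(x)+t))$. Here $\mathfrak R_n\le BR/\sqrt n$, $H=1/4$ and $b\le1+C_2\sqrt\Lambda+BR$. Hence, with probability at least $1-\delta/2$, all $W\in\mathcal W_R$ satisfy
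$$\mathbb E_{\mathcal D}[I(x)\ell(yF_W(x))]\le\frac3{2n}\sum_iI(x_i)\ell(y_iF_W(x_i))+\frac{CLR^2\Lambda^3}n.\tag{5.3}$$

At regular inputs, (5.2) gives $|f_W-F_W|\le1/10$. Since $|\ell'|\le\ell$, the function $\log\ell$ is $1$-Lipschitz. Replacing $F_W$ by $f_W$ therefore costs a factor of at most $e^{1/10}$ on each side of (5.3). As $\frac32e^{1/5}<2$, the theorem follows. ∎

### 5.2 Proof of Theorem 4.6

By Lemma 5.2, all training inputs are regular with probability at least $1-\delta$. We work on this event and let $U$ attain the margin. Take $c_*=C_2^{-2}$, so that $\bar\eta=\eta m\le B^{-2}$. Write $\Theta_k=\Theta(W^{(k)})$, $\phi_k=\phi_{W^{(k)}}$ and $\mathcal L_k=L_S(W^{(k)})$. At iteration $k$, set
$$\mu_i=y_if_k(x_i),\qquad\mathcal E=-\frac1n\sum_i\ell'(\mu_i),\qquad G=-\frac1n\sum_i\ell'(\mu_i)y_i\phi_k(x_i).$$
Then $\Theta_{k+1}=\Theta_k+\bar\eta G$ and $\mathcal E\le\min\{1,\mathcal L_k\}$.

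Let $\bar\Theta=RU/3$. Suppose that $k<K$ and $W^{(0)},\dots,W^{(k)}\in\mathcal W_R$. Regularity and (5.2) give
$$y_i\langle\phi_k(x_i),\bar\Theta\rangle\ge\frac{\gamma R}3-\frac1{30},\qquad y_i\langle\phi_k(x_i),\Theta_k\rangle\le\mu_i+C_2\sqrt\Lambda+\frac15.$$
For large $C_*$, it follows that $y_i\langle\phi_k(x_i),\bar\Theta-\Theta_k\rangle\ge\log K-\mu_i$. By convexity of $\ell$,
$$\langle G,\Theta_k-\bar\Theta\rangle\le\frac1n\sum_i\ell'(\mu_i)(\log K-\mu_i)\le\ell(\log K)-\mathcal L_k\le\frac1K-\mathcal L_k.$$
Also, $\bar\eta\|G\|_F^2\le\bar\eta B^2\mathcal E^2\le\mathcal L_k$. Expanding $\|\Theta_{k+1}-\bar\Theta\|_F^2$ and summing over the iterations yields
$$\|\Theta_{k+1}-\bar\Theta\|_F^2+\bar\eta\sum_{j=0}^k\mathcal L_j\le\frac{R^2}9+2\bar\eta\le\frac{R^2}3,\tag{5.4}$$
where we used $\bar\eta\le1/L\le R^2/9$. Thus $\|\Theta_{k+1}\|_F\le R/3+R/\sqrt3\le R$, and (i) follows by induction.

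It remains to show that the loss does not increase. The margin gives
$$\|G\|_F\ge\langle G,U\rangle\ge(\gamma-\omega)\mathcal E\ge8\omega\mathcal E.$$
By (5.2), the increment $f_{k+1}(x_i)-f_k(x_i)$ differs from $\bar\eta\langle\phi_k(x_i),G\rangle$ by at most $2\omega\bar\eta\|G\|_F$. Its absolute value is at most $2B\bar\eta\|G\|_F$. Since $\ell''\le1/4$,
$$\mathcal L_{k+1}-\mathcal L_k\le-\bar\eta\|G\|_F^2+2\omega\mathcal E\bar\eta\|G\|_F+\tfrac12B^2\bar\eta^2\|G\|_F^2\le0.$$
Together with (5.4), this proves (ii). ∎

### 5.3 Proof of Corollary 4.11

We need two facts about the conjugate kernel. The first is a standard concentration estimate (cf. Daniely et al., 2016). The angle asymptotics behind the second are also known (Hayou et al., 2019).

**Lemma 5.4.** *Fix $x,x'\in S^{d-1}$ and $0<\varepsilon\le1/(8L)$. With probability at least $1-6Le^{-cm\varepsilon^2}$, all $l\le L$ satisfy*
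$$|\langle h_l(x),h_l(x')\rangle-\kappa^{(l)}(x,x')|\le4L\varepsilon.$$

**Lemma 5.5.** *Let $t_r=\psi_r(0)$. Then $\psi'(t_r)\le1-c/(r+1)$ for $r\ge0$. Moreover, $\kappa^{(l)}-cl^{-3}\kappa^{(1)}$ is a positive semidefinite kernel for $l\ge1$.*

*Proof of Corollary 4.11.* Let $q$ be any probability vector on $[n]$. Under Assumption 4.10, the Cauchy–Schwarz inequality gives
$$\sum_{i,j}q_iq_jy_iy_j\kappa^{(L-1)}(x_i,x_j)\ge\gamma_1^2\tag{5.5}$$
with $\gamma_1=\gamma$. Under Assumption 4.9 it gives the same bound for $\kappa^{(1)}$. By Lemma 5.5, (5.5) then holds with $\gamma_1=c\gamma L^{-3/2}$.

Suppose that $m\ge CL^2\gamma_1^{-4}\log(nL/\delta)$. Apply Lemma 5.4 to all pairs of training inputs with $\varepsilon=\gamma_1^2/(8L)$, and apply Hoeffding's inequality to layer $L$. With probability at least $1-\delta$:

- every point in the convex hull of the vectors $y_ih_{L-1}(x_i)$ has norm at least $\gamma_1/\sqrt2$;
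- each $x_i$ activates at least $2m/5$ neurons of layer $L$.

Let $\alpha$ be the unit vector in the direction of the point of least norm in this hull. Then $y_i\langle\alpha,h_{L-1}(x_i)\rangle\ge\gamma_1/\sqrt2$ for all $i$. Take $U_L=v\alpha^\top/\sqrt m$ and $U_l=0$ for $l<L$. The number $\langle\phi(x_i),U\rangle$ equals $\langle\alpha,h_{L-1}(x_i)\rangle$ times the fraction of active neurons in layer $L$. Hence $S$ has tangent margin $\gamma_1/4$. Now apply Corollary 4.7 and replace $\delta$ by $\delta/3$. ∎

### 5.4 Proof of Theorem 4.13

The next lemma is the usual tangent kernel formula (Jacot et al., 2018), for our output layer.

**Lemma 5.6.** *Fix $L$ and $N\le d$. As $m\to\infty$, the Gram matrix $\Gamma$ of $\phi(e_1),\dots,\phi(e_N)$ converges in probability. The limit has diagonal entries $L/2$ and off-diagonal entries*
$$\frac12\sum_{l=1}^Lt_{l-1}\prod_{r=l-1}^{L-1}\psi'(t_r).$$

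*Proof of Theorem 4.13.* Each summand above lies in $[0,1]$. By Lemma 5.5, those with $l\le\lceil L/2\rceil$ are at most $(1-c/L)^{L/2}\le e^{-c/2}$. The least eigenvalue of the limit is its diagonal entry minus its off-diagonal entry. Hence $\Gamma\succeq cL\,I$ with probability tending to one.

On this event, every $y\in\{\pm1\}^N$ is interpolated by a linear function of the features with squared norm $y^\top\Gamma^{-1}y\le N/(cL)\le\gamma^{-2}$. This proves the first claim. The second follows from Ehrenfeucht et al. (1989): learning a class of VC dimension $N\ge2$ to error $\epsilon\le1/8$ with probability $0.99$ requires at least $(N-1)/(32\epsilon)$ examples. ∎

### 5.5 Proof of Theorem 4.14

About $m\theta$ neurons distinguish the three points. They provide a tangent margin of order $\sqrt\theta$, as the next lemma shows. In the network itself, however, each of them contributes only about $\theta/\sqrt m$ to the second difference
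$$\Delta^2f=f(z_+)+f(z_-)-2\cos\theta\,f(z_0).$$
Their total contribution is thus small when $m\ll\theta^{-4}$.

**Lemma 5.7.** *Fix $L$. There is $c_L>0$ such that, if $\theta\to0$ and $m\theta\to\infty$, the support of $\mathcal D_\theta$ has tangent margin $c_L\sqrt\theta$ with probability tending to one.*

*Proof of Theorem 4.14.* Part (i) holds with probability tending to one by Lemma 5.7. For (ii), we show that $f_k(z_0)>0$ for all $k\le m^{3/4}$. All times below lie in this range.

Let $(\xi_j^k,\zeta_j^k)$ be the $j$-th row of $\sqrt m\,W_1^{(k)}$, and let $\bar\eta=\eta m\le1$. For $i\in\{0,+,-\}$, let $y_i$ and $\hat p_i$ be the label and the sample frequency of $z_i$. Put $q_i^k=\hat p_i/(1+e^{y_if_k(z_i)})$. Step $k$ adds to $(\xi_j^k,\zeta_j^k)$ the vector
$$\frac{\bar\eta v_j}{\sqrt m}\sum_{i:\ j\text{ is active on }z_i}q_i^ky_iz_i.$$
Define
$$H=\theta\sqrt m,\qquad(X_k,Y_k)=\bar\eta\sum_{t<k}\sum_iq_i^ty_iz_i.$$
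We take $c_1\le1/10$. Since $\sum_iq_i^k\le1$,
$$|X_{k+1}-X_k|\le1,\qquad|Y_k|\le\theta m^{3/4}\le\sqrt m/10,\qquad|\zeta_j^k-\zeta_j^0|\le1.$$

**Step 1: the initial event.** Put $\tau_j=\theta(2|\zeta_j^0|+3)$, $J=\{j:|\xi_j^0|\le\tau_j\}$ and $P=\{j:\xi_j^0>\tau_j\}$. We require each $\hat p_i$ to be within $0.01$ of its mean, and
$$\frac2{\sqrt m}\sum_{j\in J}\tau_j\le\frac12,\qquad|P|\ge\frac m3,\qquad\Big|\sum_{j\in P}v_j\zeta_j^0\Big|\le\frac{\sqrt m}{2\theta},\qquad0<f_0(z_0)\le m^{1/8}.\tag{5.6}$$
The first quantity has mean at most $C\theta^2\sqrt m=Cc_1^2$. We fix $c_1$ so that the first condition holds with probability at least $0.99$. This condition also gives $|J|=O(m^{3/4})$.

The second and third conditions hold with probability tending to one, by Chebyshev's inequality. The fourth holds with probability tending to $1/2$, since $f_0(z_0)$ is symmetric, has bounded variance, and vanishes with probability $2^{-m}$. For large $m$ and $n$, all these requirements and (i) hold together with probability at least $2/5$.

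**Step 2: consequences of a bound on $X_t$.** Suppose that $|X_t|\le H$ for all $t\le k$. A neuron with $|\xi_j^t|>\tau_j-\theta$ has $|\xi_j^t|>2\theta|\zeta_j^t|$, so it has the same activation on all three points. By induction on $t$, the following hold up to time $k$.

- A neuron outside $P\cup J$ stays inactive and does not move.
- A neuron in $P$ stays active on all three points, and its displacement is $v_j(X_t,Y_t)/\sqrt m$.
- A neuron in $J$ satisfies $\xi_j^t\le2\tau_j$. Indeed, an excursion of $\xi_j^t$ above $\tau_j$ starts at height at most $\tau_j+m^{-1/2}\le\tau_j+\theta$. During the excursion the neuron is active on all three points, so $\xi_j^t$ gains at most $2H/\sqrt m=2\theta$.

Only neurons in $J$ contribute to $\Delta^2f_k$, each by at most $2\theta|\zeta_j^k|/\sqrt m\le\tau_j/\sqrt m$. Summing over the three groups and using (5.6), we obtain
$$\Big|f_k(z_0)-f_0(z_0)-\frac{|P|}mX_k\Big|\le\frac12,\qquad|\Delta^2f_k|\le\frac12,\qquad|f_k(z_\pm)-\cos\theta\,f_k(z_0)|\le1+\frac H{10}.\tag{5.7}$$

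**Step 3: the induction.** We prove that $|X_k|\le H$ and $f_k(z_0)>0$. Both hold for $k=0$. Assume that they hold up to time $k$. We have $X_{k+1}=X_k+\bar\eta\mu$, where $\mu=(q_+^k+q_-^k)\cos\theta-q_0^k$.

By (5.7), $X_k\ge-3m^{1/8}-2$. Since $H=c_1m^{1/4}$, this gives $X_{k+1}\ge-H$ for large $m$. If $X_k\le H-1$, then $X_{k+1}\le H$. Otherwise (5.7) shows that $f_k\ge H/5$ at all three points. Then $\mu<0$, and again $X_{k+1}\le H$. Step 2 therefore applies at time $k+1$.

In one step, $v_j\xi_j$ decreases by at most $\bar\eta q_0^k/\sqrt m$. The map $t\mapsto v_j\sigma(v_jt)$ is nondecreasing and $1$-Lipschitz. So the contribution of each neuron to $f(z_0)$ decreases by at most $0.21\bar\eta/m$. If $f_k(z_0)>1/4$, it follows that $f_{k+1}(z_0)>0$.

If $f_k(z_0)\le1/4$, then (5.7) gives $\min\{f_k(z_+),f_k(z_-)\}\le1/2$. Therefore
$$\mu\ge\frac{0.39\cos\theta}{1+e^{1/2}}-\frac{0.21}{1+e^{-1/4}}\ge0.02,$$
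and
$$f_{k+1}(z_0)-f_k(z_0)\ge\bar\eta\,(0.02|P|-|J|)/m>0.$$
This closes the induction. The point $z_0$, which has mass $1/5$, is misclassified throughout. ∎

### 5.6 Proof of Theorem 4.15

In this proof, implicit constants may depend on $L$. Take $\theta=(\gamma/c_L)^2$, so that Lemma 5.7 gives the margin. Apply Lemma 5.1 with $x=e_1$, $u=e_2$ and
$$s=\lfloor\sqrt m\,\gamma^{-2}\log^{-5/4}m\rfloor,\qquad\text{so that}\qquad s/m\asymp\gamma^{p/2-2}\log^{-5/4}m.$$
Since $p>4$, we have $\nu\to0$. Since $p<8$, we have $\nu\tan\theta=o((s/m)^{3/2})$. Moreover,
$$R/\sqrt m=\gamma^{3p/4-3}\log^{-2}m=o((s/m)^{3/2}).$$
Thus, for large $m$, (5.1) holds for all $W\in\mathcal W_R$ and $|t|\le\tan\theta$.

By Lemma 5.1(ii), the slope of the piecewise linear function $t\mapsto f_W(e_1+te_2)$ varies by $O(\nu^2\sqrt m)$ on this interval. By homogeneity, $f_W(z_\pm)=\cos\theta\,f_W(e_1\pm\tan\theta\,e_2)$. Hence
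$$|\Delta^2f_W|=O(\theta\nu^2\sqrt m)=O(\log^{-1/4}m)$$
uniformly on $\mathcal W_R$. For large $m$, one of the three points must then have $yf_W(x)\le1/2$. This gives $L_{\mathcal D_\theta}(W)\ge\ell(1/2)/5>1/11$. ∎

## 6 Conclusions and Future Work

Under a tangent margin, GD trains deep ReLU networks of polylogarithmic width to the optimal rate $\tilde O(L/(\gamma^2n))$, and the exponent in the width $\gamma^{-8}$ is sharp for this guarantee. Three questions remain open. We do not know the best power of $L$ in the width. We do not know whether the slowdown in Theorem 4.14 occurs at every depth. Finally, Assumptions 4.9 and 4.10 are stronger than a tangent margin and may allow narrower networks.

## Appendix A. Matrix Product Representation

Fix an input $x$, and write $A_l=W_l^{(0)}$. The forward pass is
$$h_0=x,\qquad g_l=A_lh_{l-1},\qquad D_l=\mathrm{Diag}(\mathbf 1\{g_l>0\}),\qquad h_l=D_lg_l.$$
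The backward pass is
$$b_L=v/\sqrt m,\qquad\beta_l=D_lb_l,\qquad b_{l-1}=A_l^\top\beta_l.$$
In this notation,
$$\phi(x)=(\beta_lh_{l-1}^\top)_{l\in[L]},\qquad\nabla_xf_0(x)=\sqrt m\,b_0,\qquad f_0(x)=\sqrt m\,\langle b_0,x\rangle.$$
For $0\le k<l\le L$, let $M_{k,l}=A_lD_{l-1}A_{l-1}\cdots D_{k+1}A_{k+1}$. A tilde marks a forward or backward quantity computed with perturbed weights and input.

Along a line segment of weights or of inputs, every preactivation is continuous and piecewise polynomial, with finitely many pieces. The activation patterns are therefore locally constant outside a finite set. Outside that set, the formulas above give the derivative of $f$ along the segment.

## Appendix B. Proof of the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

We use the following moment bounds, which are proved in Appendix C.

**Lemma B.1.** *Let $0\le k<l\le L$, let $z,z'$ be unit vectors, and let $1\le p\le cm/L$ be an integer. Conditionally on $A_1,\dots,A_k$:*

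*(i) $\mathbb E\|M_{k,l}z\|^{2p}\le C^p$;*

*(ii) $\mathbb E\langle z',M_{k,l}z\rangle^{2p}$ and $\mathbb E\langle b_k,z\rangle^{2p}$ are at most $(Cp/m)^p$;*

*(iii) if $k\ge1$, then $\mathbb E\|M_{k,l}^\top z'\|^{2p}$ and $\mathbb E\|b_k\|^{2p}$ are at most $C^p$.*

**Estimates at initialization.** If $c_0$ is small, the hypotheses force $m$ to be large, and $p=\lceil4s\log m\rceil$ is at most $cm/L$. By Markov's inequality, each quantity in Lemma B.1 exceeds $e$ times the bound on its $L^{2p}$ norm with probability at most $m^{-8s}$.

Choose a $1/4$-net of the unit sphere in each $s$-dimensional coordinate subspace of $\mathbb R^m$. These nets have at most $(9m)^s\le m^{2s}$ points in total. Take a union bound over pairs of net points and pairs of layers. With probability at least $1-m^{-s}$, all $s$-sparse unit vectors $z,z'$ satisfy
$$|\langle z',M_{k,l}z\rangle|\le C_1\nu,\qquad\|M_{k,l}^\top z'\|\le C_1\qquad(1\le k<l\le L),\tag{B.1}$$
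and
$$\|b_l\|_{(s)},\ \|M_{0,l}u\|_{(s)}\le C_1\nu,\qquad\|b_l\|,\ \|M_{0,l}u\|\le C_1\qquad(l\in[L]).\tag{B.2}$$
The bounds for $b_L$ are deterministic, and $C_1\ge1$ does not depend on $c_0$. Write $a=s/m$. For $k\ge1$, (B.1) implies $\|M_{k,l}z\|_{(s)}\le C_1\|z\|$ for every $z$, and hence $\|M_{k,l}\|_2\le C_1a^{-1/2}$.

By Lemma 5.4 with $x'=x$ and $\varepsilon=1/(8L)$, all $\|h_l\|^2$ lie in $[1/2,3/2]$ with probability at least $1-e^{-s}$. Given such an $h_{l-1}$, the entries of $g_l$ are independent centered Gaussians of variance at least $1/m$. Call an entry *small* if its magnitude is at most $a/(16\sqrt m)$. Each entry is small with probability at most $a/16$. By the Chernoff bound, $g_l$ has at most $s/2$ small entries with probability at least $1-e^{-s/2}$.

All these events hold together with probability at least $1-e^{-s/4}$. They imply $\|\phi(x)\|_F\le2C_1\sqrt L$. The rest of the proof is deterministic. Put $E_l=W_l-A_l$, $\tilde h_0=x+tu$ and $\rho=c_0a^{3/2}$. By (5.1), $|t|\le a$.

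**Forward pass.** Let $r_l=(\tilde D_l-D_l)\tilde g_l$, so that $\tilde h_l-h_l=D_l(\tilde g_l-g_l)+r_l$. Unrolling the recursion gives
$$\tilde g_l-g_l=tM_{0,l}u+E_l\tilde h_{l-1}+\sum_{k=1}^{l-1}M_{k,l}\big(D_kE_k\tilde h_{k-1}+r_k\big).$$
We show by induction on $l$ that
$$\|\tilde g_l-g_l\|_{(s)}\le6C_1\rho,\qquad\tilde D_l-D_l\text{ has at most }s\text{ nonzero entries},\qquad\|\tilde h_l-h_l\|\le a.$$

At a coordinate $j$ whose activation changes, both $|g_{k,j}|$ and $|\tilde g_{k,j}|$ are at most $|\tilde g_{k,j}-g_{k,j}|$. So for $k<l$, the vector $r_k$ is $s$-sparse with norm at most $6C_1\rho$. Also $\|\tilde h_k\|\le3$. By (5.1), (B.1) and (B.2),
$$\|\tilde g_l-g_l\|_{(s)}\le3C_1\rho+LC_1\nu\cdot6C_1\rho\le6C_1\rho.$$
If $s$ activations changed in layer $l$, at least $s/2$ of them would occur at entries that are not small. This would force $\|\tilde g_l-g_l\|_{(s)}\ge a^{3/2}/23$, which is impossible for small $c_0$. Finally,
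$$\|\tilde h_l-h_l\|\le\|\tilde g_l-g_l\|\le6C_1\rho\,a^{-1/2}\le a.$$

**Backward pass.** Let $r_l'=(\tilde D_l-D_l)\tilde b_l$. This vector is $s$-sparse, and $\tilde\beta_l-\beta_l=D_l(\tilde b_l-b_l)+r_l'$. For $0\le k<L$,
$$\tilde b_k-b_k=E_{k+1}^\top\tilde\beta_{k+1}+\sum_{l=k+1}^{L-1}M_{k,l}^\top D_lE_{l+1}^\top\tilde\beta_{l+1}+\sum_{l=k+1}^LM_{k,l}^\top r_l'.\tag{B.3}$$
We show for $k=L,\dots,1$ that
$$\|r_k'\|\le3C_1\nu,\qquad\|\tilde\beta_k-\beta_k\|\le7C_1^2L\nu.$$
For small $c_0$, the second bound implies $\|\tilde\beta_k\|\le2C_1$.

The case $k=L$ follows from $\tilde b_L=b_L$. For $1\le k<L$, the terms of (B.3) that contain some $E_l$ have total norm at most $2C_1^2a^{-1/2}\rho\le\nu$. By (B.1),
$$\|\tilde b_k-b_k\|_{(s)}\le\nu+3C_1^2L\nu^2\le2\nu,\qquad\|\tilde b_k-b_k\|\le\nu+3C_1^2L\nu.$$
Hence $\|r_k'\|\le\|\tilde b_k\|_{(s)}\le3C_1\nu$, and the bound on $\|\tilde\beta_k-\beta_k\|$ follows.

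The two passes give $\|\tilde\beta_l\tilde h_{l-1}^\top-\beta_lh_{l-1}^\top\|_F\le CL\nu$ for each $l$, which proves (i). For (ii), take $k=0$ in (B.3) and use (B.2):
$$|\langle\tilde b_0-b_0,u\rangle|\le2C_1^2\rho+3C_1^2L\nu^2\le CL\nu^2.\qquad∎$$

### B.2 Proof of Lemma 5.2

For $W\in\mathcal W_R$, we have $\sum_l\|W_l-W_l^{(0)}\|_2\le R\sqrt{L/m}$. So (5.1) holds with $t=0$ and
$$s=\big\lceil m\,(R\sqrt{L/m}/c_0)^{2/3}\big\rceil\ge m^{2/3}.$$
For this $s$, condition (4.1) gives
$$RL^{3/2}\nu\le C\big(L^{10}R^8\log^3m/m\big)^{1/6}\le C\,\overline C^{-1/6}.$$
Since $R\sqrt L\ge1$, a large $\overline C$ ensures that $L\nu\le c_0$ and that the bound in Lemma 5.1(i) is at most $\omega$. The two gradient conditions in the definition of regularity thus hold on an event $\mathcal A$ of probability at least $1-e^{-\sqrt m}$. Integrating along the segment from $W$ to $W'$ shows that these conditions imply (5.2).

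Lemma B.1(ii) gives $\mathbb Ef_0(x)^{2p}\le(Cp)^p$. The choice $p=\lceil2\Lambda\rceil$ is allowed by (4.1). It shows that $|f_0(x)|\le C_2\sqrt\Lambda$ with probability at least $1-(\delta/n)^4$. Since also $e^{-\sqrt m}\le(\delta/n)^4$, the first claim follows.

On $\mathcal A$, we have $\sup_W|f_W(x)|\le|f_0(x)|+BR+1$, and the right side has second moment at most $CLR^2$. Outside $\mathcal A$, we use
$$\sup_W|f_W(x)|\le\sqrt m\,(\|A_1x\|+1)\prod_{l=2}^L(\|A_l\|_2+1).$$
The $L$ random factors are independent and have bounded fourth moments. By the Cauchy–Schwarz inequality, the complement of $\mathcal A$ contributes at most $mC^Le^{-\sqrt m/2}$ to the second moment. This is at most $1$, because $L\le m^{1/6}$ and $m$ is large. ∎

### B.3 Proof of Lemma 5.4

Condition on nonzero outputs $h,h'$ of layer $l-1$, and let $\varrho$ be the cosine of their angle. The ratio
$$\frac{\langle\sigma(A_lh),\sigma(A_lh')\rangle}{\|h\|\|h'\|}$$
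is an average of $m$ independent subexponential variables with mean $\psi(\varrho)$. By Bernstein's inequality, it is within $\varepsilon$ of its mean with probability at least $1-2e^{-cm\varepsilon^2}$.

Apply this to $(h,h)$, $(h',h')$ and $(h,h')$ in every layer. Each squared norm then changes by a factor in $[1-\varepsilon,1+\varepsilon]$, and the new cosine is within $2\varepsilon$ of $\psi(\varrho)$. Since $\psi$ is $1$-Lipschitz, the cosine in layer $l$ is within $2L\varepsilon$ of $\kappa^{(l)}(x,x')$. The product of the two norms is within $2L\varepsilon$ of $1$, and the claim follows. ∎

### B.4 Proof of Lemma 5.5

Write $t_r=\cos\vartheta_r$, so that $\psi'(t_r)=1-\vartheta_r/\pi\ge1/2$. Since $t<\psi(t)<1$ on $[0,1)$, the angles $\vartheta_r$ are positive and decrease to zero. Expanding the identity
$$1-\cos\vartheta_{r+1}=\int_0^{\vartheta_r}(1-w/\pi)\sin w\,dw$$
gives $\vartheta_{r+1}^{-1}=\vartheta_r^{-1}+1/(3\pi)+O(\vartheta_r)$. Hence $\vartheta_r\asymp1/(r+1)$, which is the first claim. Substituting this back gives $\vartheta_r=3\pi/r+O(r^{-2}\log r)$. Therefore $\prod_{r=1}^{l-1}\psi'(t_r)\ge cl^{-3}$.

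The Taylor coefficients of $\psi$, and hence those of $\psi_r$, are nonnegative. Expanding $\psi(t_r+(\psi_r-t_r))$ shows that $\psi_{r+1}-t_{r+1}$ dominates $\psi'(t_r)(\psi_r-t_r)$ coefficient by coefficient. Since also $t_l\ge t_1$, the series $\psi_l-cl^{-3}\psi$ has nonnegative coefficients. Such a series in $\langle x,x'\rangle$ is a positive semidefinite kernel. ∎

### B.5 Proof of Lemma 5.6

A superscript $i$ refers to the input $e_i$, and all limits are in probability. For $i\ne j$, Lemma 5.4 and the law of large numbers give
$$\langle h_l^i,h_l^j\rangle\to t_l,\qquad\frac2m\mathrm{Tr}(D_l^iD_l^j)\to\psi'(t_{l-1}).$$
For $i=j$, both limits equal $1$. Moreover, $\langle\beta_L^i,\beta_L^j\rangle=\mathrm{Tr}(D_L^iD_L^j)/m$.

We proceed downward through $l=L-1,\dots,1$. Let $\Pi$ be the projection onto the span of $h_l^1,\dots,h_l^N$. The Gram matrix of these vectors has an invertible limit, and $\langle b_l^i,h_l^j\rangle\to0$ by Lemma B.1(ii). Hence $\|\Pi b_l^i\|\to0$.

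Condition on $A_{l+1}\Pi$ and on all the other layers. This determines every $D_l^i$ and $\beta_{l+1}^i$. We may write $A_{l+1}(I-\Pi)=A'(I-\Pi)$, where $A'$ has the law of $A_{l+1}$ and is independent of the conditioning. As $\Pi$ has rank at most $N$, we get $\|b_l^i-A'^\top\beta_{l+1}^i\|\to0$. The law of large numbers now yields
$$\langle\beta_l^i,\beta_l^j\rangle-\frac2m\mathrm{Tr}(D_l^iD_l^j)\,\langle\beta_{l+1}^i,\beta_{l+1}^j\rangle\to0.$$
Substituting these limits into $\Gamma_{ij}=\sum_l\langle h_{l-1}^i,h_{l-1}^j\rangle\langle\beta_l^i,\beta_l^j\rangle$ proves the lemma. ∎

### B.6 Proof of Lemma 5.7

Each statement in this proof holds with probability tending to one.

We first show that one layer shrinks the sine of an angle $\vartheta\in(0,\pi/2]$ by at most a constant factor. By homogeneity, we may take its inputs to be $h=w$ and $h'=w\cos\vartheta+w'\sin\vartheta$, with $w,w'$ orthonormal. Put $\xi=A_lw$ and $\zeta=A_lw'$. A neuron with $\xi_j,\zeta_j>0$ is active on both inputs. Thus, for every $\lambda\in\mathbb R$,
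$$\|\sigma(A_lh')-\lambda\sigma(A_lh)\|^2\ge\sum_{j:\,\xi_j,\zeta_j>0}\big((\cos\vartheta-\lambda)\xi_j+\zeta_j\sin\vartheta\big)^2\ge c\sin^2\vartheta.$$
The last step holds because the $2\times2$ matrix of this quadratic form has a positive definite limit. Since $\|\sigma(A_lh')\|\to1$, the claim follows.

Hence the angle between $h_{L-1}(z_\pm)$ and $h_{L-1}(z_0)$ is at least $c^L\theta$. Let $I_0$ be the set of neurons of layer $L$ that are active on $z_0$. Let $I_\pm$ be the set of those that are active on $z_\pm$ but not on $z_0$. A neuron lies in $I_\pm$ with probability equal to the corresponding angle divided by $2\pi$. By the Chernoff bound, $|I_0|\ge m/3$ and $|I_\pm|\ge c^Lm\theta$. Set
$$\mu_j=-\frac{\mathbf 1\{j\in I_0\}}{|I_0|}+\frac{2\cdot\mathbf 1\{j\in I_+\}}{|I_+|}+\frac{2\cdot\mathbf 1\{j\in I_-\}}{|I_-|}.$$
Let $U_L$ have rows $\sqrt m\,v_j\mu_jh_{L-1}(z_0)^\top$, and let $U_l=0$ for $l<L$. Then
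$$\langle\phi(z),U\rangle=\langle h_{L-1}(z_0),h_{L-1}(z)\rangle\sum_{j\text{ active on }z}\mu_j.$$
By Lemma 5.4, the first factor tends to $1$ at all three points. The sum equals $-1$ at $z_0$ and is at least $1$ at $z_\pm$. Finally, $\|U\|_F^2\le2m\sum_j\mu_j^2\le C^L/\theta$. Normalizing $U$ gives the margin. ∎

## Appendix C. Proof of Lemma B.1

We start from a symmetry used by Hanin and Nica (2020). Let $A$ have independent rows $w_j\sim N(0,2I/m)$. Fix $h\ne0$ and a unit vector $z$, and put $D=\mathrm{Diag}(\mathbf 1\{Ah>0\})$. Then
$$X=\|DAz\|^2=\sum_j\mathbf 1\{\langle w_j,h\rangle>0\}\langle w_j,z\rangle^2.$$
The summands are independent and have subexponential norm at most $C/m$. Each has mean $1/m$, because $w_j$ and $-w_j$ have the same law. Hence, for $p\le cm$,
$$\mathbb EX^p\le\mathbb Ee^{p(X-1)}\le e^{Cp^2/m}.$$
If $h=0$, then $X=0$ and the bound still holds.

Let $w=D_{l-1}M_{k,l-1}z$, with $w=z$ if $l=k+1$. Conditioning on one layer at a time gives
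$$\mathbb E\|w\|^{2p}\le e^{CLp^2/m}\le e^p.$$
Given the layers below $l$, the vector $M_{k,l}z=A_lw$ has law $N(0,2\|w\|^2I/m)$. A standard Gaussian vector $\xi\in\mathbb R^m$ satisfies $\mathbb E\|\xi\|^{2p}\le(3m)^p$ and $\mathbb E\xi_1^{2p}\le(2p)^p$. This proves (i) and the first part of (ii).

For the second part of (ii), take $l=L$, so that $\sqrt m\,\langle b_k,z\rangle=\sum_jv_j(D_LA_Lw)_j$. Given the lower layers, the summands are independent, with subgaussian norm at most $C\|w\|/\sqrt m$. Their means add up to zero because $\sum_jv_j=0$. The conditional $2p$-th moment of the sum is thus at most $(Cp)^p\|w\|^{2p}$, as required.

For (iii), let $Y\in\mathbb R^m$ be $M_{k,l}^\top z'$ or $b_k$, and let $\xi$ be an independent standard Gaussian vector. Applying (ii) with $z=\xi/\|\xi\|$ gives
$$(2p-1)!!\;\mathbb E\|Y\|^{2p}=\mathbb E\langle Y,\xi\rangle^{2p}\le(Cp/m)^p(3m)^p.$$
Since $(2p-1)!!\ge(p/e)^p$, we conclude that $\mathbb E\|Y\|^{2p}\le C^p$. ∎
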